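# A sequential cubic regularisation algorithm with convergent iterates for regular equality constrained optimization, and the cost of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem for the filter sequential cubic regularisation algorithm of Pei, Song and Zhu concerns one subsequence of the iterates. We give an algorithm whose whole sequence converges to a critical point, without convexity, analyticity, a Łojasiewicz inequality or isolated solutions. We assume locally Lipschitz derivatives of order $p\in\{1,2\}$, bounded iterates and Hessian approximations, a full-rank Jacobian at feasible points, and a successful initial restoration. For $p=2$ the limit is second-order critical. With $d$ degrees of freedom, an $\epsilon$-critical point is found after $O(\epsilon^{-(p+1)/p}+\epsilon^{-(d-1)/(p+1)})$ objective evaluations. We prove that for $d\ge2$ the second term is unavoidable for deterministic methods whose iterates always converge, even with linear constraints. For deterministic methods, guaranteed convergence is therefore compatible with the usual bounds $O(\epsilon^{-2})$ for $p=1$ and $O(\epsilon^{-3/2})$ for $p=2$ exactly when $d\le5$.

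**Keywords** nonlinear constrained optimization · cubic regularization · convergence of iterates · evaluation complexity · lower bounds

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

Equality constrained problems arise in control, design and parameter estimation. The quantity of interest there is usually the solution vector, so it matters whether the iterates of a method settle down.

Filter methods originate with Fletcher and Leyffer [9]. Fletcher et al. [8] proved that a trust-region filter method has a critical accumulation point. Gonzaga et al. [10] gave a variant for which all accumulation points are critical.

Cubic regularisation was analysed by Nesterov and Polyak [13], and its adaptive form (ARC) by Cartis et al. [5]. Its $O(\epsilon^{-3/2})$ bound is optimal among dimension-free bounds [4]. Pei, Song and Zhu [14] combined ARC with composite steps and a filter. Their main theorem asserts that some subsequence converges to a first-order critical point. Under regularity of the constraints, Dimou and O'Neill [6] and Pei et al. [15] have since obtained approximate second-order points in $O(\epsilon^{-3/2})$ iterations.

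The results known to us on convergence of the whole sequence need more than smoothness. Absil et al. [1] treat analytic functions and show that descent can fail to converge on smooth ones. Bolte and Pauwels [2] treat SQP methods on semi-algebraic and tame problems. El Bourkhissi and Necoara [7] assume the Kurdyka–Łojasiewicz property.

In this paper we obtain convergence of the whole sequence without such structure, and we determine its cost. Let $d$ be the number of variables minus the number of constraints, and let the derivatives of order $p\in\{1,2\}$ be locally Lipschitz.

- Theorem 2 assumes bounded iterates and Hessian approximations, full rank at feasible points, and a successful initial restoration. It shows that the sequence of all points at which our algorithm evaluates the objective converges to a critical point of order $p$. The complexity is $O(\epsilon^{-(p+1)/p}+\epsilon^{-(d-1)/(p+1)})$. The semidefiniteness assumption of [14] is not needed.
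- Theorem 3 shows that for $d\ge2$ every deterministic method with always convergent iterates has worst-case complexity $\Omega(\epsilon^{-(d-1)/(p+1)})$. Our bound is thus optimal among such methods for $d\ge6$.

The algorithm keeps the reduced cubic subproblem of [14]. In place of the filter, it builds walls on which the objective is certified to exceed a value already attained. Sampling walls to trap a descent path is due to Bubeck and Mikulincer [3] and Hollender and Zampetakis [11], after Vavasis [18]. Those works fix the accuracy in advance. Cellwise lower bounds and space-filling orders come from Lipschitz global optimization [17], and the adversary technique from [12]. What we add is a sweep that converges even when a wall can never be certified, and the matching lower bound.

The results are theoretical. The constants can grow exponentially with the dimension, and we make no claim of practical efficiency.

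Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 contains the lower bound, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced operator norm. $\|\cdot\|_{C^j}$ is the largest supremum norm of the derivatives of orders $0,\dots,j$.

## 2 Sequential ARC algorithm with walls

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$
where $c:\mathbb R^n\to\mathbb R^m$. Let $A(x)$ be the Jacobian of $c$, and put
$$h(x)=\|c(x)\|,\quad \mathcal L(x,\lambda)=f(x)-\lambda^Tc(x),\quad d=n-m\ge1,\quad \kappa=\frac{d-1}{p+1}.$$
A point $x$ is *$\epsilon$-critical* if, for some $\lambda$,
$$h(x)\le\epsilon,\qquad \|\nabla_x\mathcal L(x,\lambda)\|\le\epsilon.\tag{2}$$
It is *second-order $\epsilon$-critical* if also $v^T\nabla^2_{xx}\mathcal L(x,\lambda)v\ge-\sqrt\epsilon\,\|v\|^2$ whenever $A(x)v=0$. The case $\epsilon=0$ defines first- and second-order critical points.

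The algorithm maintains an estimate $\Lambda\ge1$ of the problem constants and a step threshold $\delta>0$. These determine
$$R=1/\Lambda,\qquad \tau=\Lambda\delta^{p+1},\qquad \sigma=12\Lambda\delta^{p-2}.$$

**The trial step.** A *chart* consists of a centre $a$ and a matrix $N$ whose columns are an orthonormal basis of the null space of $A(a)$. The coordinates of $x$ are $u=N^T(x-a)\in\mathbb R^d$, as in reduced gradient methods.

To *evaluate at $u$*, apply Newton's method to
$$N^T(x-a)=u,\qquad c(x)=0,$$
starting from $a+Nu$, until $h(x)\le\delta^{p+1}$. These normal steps preserve the first equation. At the resulting point compute $f(x)$, and compute $\lambda,g,Z$ from
$$\nabla f(x)=A(x)^T\lambda+Ng,\qquad A(x)Z=0,\qquad N^TZ=I.\tag{3}$$
The reduced model is
$$q(s)=f(x)+g^Ts+\tfrac12s^THs.$$
Here $H=Z^T\nabla_{xx}^2\mathcal L(x,\lambda)Z$ if $p=2$, and $H$ is any symmetric matrix if $p=1$. Given $r>\delta$, the tangential step is a global solution of
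$$\min_{\|s\|\le r}\ m(s):=q(s)+\tfrac13\sigma\|s\|^3.\tag{4}$$
It is *short* if $\|s\|<\delta$ and *long* otherwise.

One evaluated point $\hat x$ is kept as the *record*. Its value is $V=f(\hat x)+\tau$, with $\tau$ taken at the time of its evaluation.

**Procedure Descent$(u,r,f_{\rm tar})$.**

- D1. Evaluate at $u$.
- D2. If $f(x)\le f_{\rm tar}$, make $x$ the record and return *completed*.
- D3. Solve (4), replace $u$ by $u+s$ and evaluate there. If the step was short, halve $\delta$ and return *interrupted*. Otherwise go to D2.

**Walls.** A *wall* is an axis-parallel box of dimension $d-1$ in $\mathbb R^d$. Halving all its sides $i$ times produces $2^{(d-1)i}$ closed *cells* of generation $i$. Associate the wall with $[0,1)$. Recursively, divide the interval of each cell into equal half-open intervals, one for each child. For $d=1$ a wall is a point and has a single cell.

The next procedure passes through a wall in this order. The number $\beta$ stores the least lower bound assigned to a sealed cell.

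**Procedure Sweep$(W)$.** Set $t=t_0=0$. While $t<1$, do the following.

- S1. Set
$$r=5\delta+\tfrac{R}{20}(t-t_0)^{1/d},\qquad \gamma=\Lambda\delta^pr.\tag{5}$$
Let $P$ be the cell of least generation whose interval contains $t$ and which satisfies $(\operatorname{diam}P)^{p+1}\le\delta^pr$.
- S2. Evaluate at the centre $u$ of $P$. Let $y$ minimise $q(y-u)$ over $P$, and set $\ell=q(y-u)-2\gamma$.
- S3. If $V>\ell-\gamma$, call Descent$(y,r,\ell-3\gamma)$. If this call is interrupted, set $t_0=t$ and go to S1.
- S4. *Seal* $P$: set $\beta=\min\{\beta,\ell\}$ and move $t$ to the right endpoint of the interval of $P$.

The minimisation in S2 needs no evaluations. By (5), cells grow when the sweep advances, which controls the cost. Descents become short when the sweep stalls, which will give convergence.

**Tests on $\Lambda$.** Each of the following is checked as soon as its data are available. The box $B$ and the steps mentioned are those of Algorithm 1.

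- (T1) The Jacobian at a centre has rank $m$. In each evaluation, the matrices $(N,\ A(x)^T)$ are nonsingular, and Newton iterate number $i\ge0$ has $h\le2^{-2^i}$.
- (T2) Any two evaluations in one chart satisfy $\|x-x'\|\le\Lambda(\|u-u'\|+h(x)+h(x'))$.
- (T3) The first value of $f$ in a descent is at most $f_{\rm tar}+10\Lambda\delta^pr$. Each long step lowers $f$ by at least $\Lambda\|s\|^{p+1}$.
- (T4) At the end of a short step, before $\delta$ is halved, $\|g\|\le13\Lambda\delta^p$. If $p=2$, also $H\succeq-25\Lambda\delta I$.
- (T5) Every evaluation in Steps 3 and 4 has $u\in B$. When Step 4 begins, $\beta-V\le\Lambda\operatorname{diam}B$.

**Algorithm 1: Sequential ARC algorithm with walls.**

**Step 0.** Set $\Lambda=1$. Whenever a test fails, double $\Lambda$ and go at once to Step 1.

**Step 1.** Discard all charts. Set $\delta=R/100$ and $\beta=+\infty$. Obtain a point with $h\le\delta^{p+1}$ from a feasibility restoration procedure, and make it the record.

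**Step 2.** Open a chart centred at the record, and sweep the $2d$ facets of $[-R,R]^d$. If the record is now within distance $R/2$ of the centre of some chart, work in that chart from now on and set $B=[-R,R]^d$. Otherwise repeat Step 2.

**Step 3.** While $\beta-V<\delta^p$, call Descent$(\hat u,R/10,\beta-\delta^p-\tau)$, where $\hat u$ denotes the coordinates of the record.

**Step 4.** Sweep the wall that bisects $B$ perpendicularly to a longest side. Replace $B$ by a half containing the coordinates of the record, and go to Step 3.

A *run* is the part of the computation with one value of $\Lambda$. The *iterates* $x_0,x_1,\dots$ are all the points at which $f$ is evaluated, in order and over all runs. This sequence is infinite.

## 3 Global convergence

**Assumptions G.** The restoration procedure in Step 1 terminates successfully, and the following hold.

- (G1) The iterates lie in a compact set $X$.
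- (G2) $f$ and $c$ have locally Lipschitz derivatives of order $p\in\{1,2\}$.
- (G3) If $p=1$, the matrices $H$ satisfy $\|H\|\le M_H$. If $p=2$, we put $M_H=0$.
- (G4) $A(x)$ has rank $m$ at every feasible point of $X$.

Throughout this section, $C$ denotes constants that depend only on $n$, $X$, $M_H$, the bounds and Lipschitz constants of the data near $X$, and the uniform rank bound in the proof of Lemma 2.

**Remark 1** A condition such as (G4) is also needed for the theorem of [14]. Take $f(x)=\frac12x_1^2+\frac12(x_2+1)^2$ and $c(x)=x_1x_2$. Run the algorithm of [14] from $(1,0)$ with $H_k=I$ and $\sigma_k=1$. All normal steps vanish, all ratios exceed one, and the hypotheses of that paper hold. The iterates are $(\xi_k,0)$, where $\xi_{k+1}=s^2$ and $s>0$ solves $s+s^2=\xi_k$. They tend to the origin, where $\nabla c=0\ne\nabla f$. The later paper [16] includes a rank assumption.

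**Remark 2** The iterates of [14] need not converge even with linear constraints, so the algorithm has to be changed. Minimise $x_2^4/4$ subject to $x_3=0$ in $\mathbb R^3$, with $\sigma_k=1$. At a feasible point with second coordinate $y\in(0,\frac14]$, the reduced gradient is $g=(0,y^3)$. Put
$$s=(\pm y^2/2,-y^3),\qquad w=-g-\|s\|s,\qquad H=ww^T/w^Ts.$$
Then $w^Ts\ge y^6/2$ and $\|w\|\le2y^3$. So $0\preceq H\preceq8I$, and $s$ minimises the cubic model. The predicted decrease is at most $\frac34y^6$. The actual decrease is at least $y^6(1-y^2)^3$, which is larger. The step is therefore accepted, and $\sigma_k$ may remain $1$. Since $y_{k+1}=y_k(1-y_k^2)\to0$, we have $\sum y_k^2=\infty$. Suitable signs keep the first coordinate bounded and make it cross $[0,1]$ infinitely often.

### 3.1 Preliminary results

The first lemma holds whether or not $\Lambda$ is a good estimate.

**Lemma 1** *In every run, up to and including a failed test, the following hold.*

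*(a) We have $5\delta\le r\le R/10$, and hence $5\tau\le\gamma\le\delta^p/10$ in (5).*

*(b) A descent has path length at most $11r$ and makes at most $11r/\delta$ evaluations. Every evaluation has $\|u\|\le(\sqrt d+2)R$.*

*(c) $V$ never increases, and a completed descent in S3 lowers it by more than $\gamma$. Moreover, $\beta-V\ge5\tau$.*

*Proof* Part (a) follows from $\delta\le R/100$ and $0\le t-t_0\le1$.

All steps of a descent except the last are long and end above the target. By (T3), these steps satisfy
$$\Lambda\delta^p\sum\|s\|\le\Lambda\sum\|s\|^{p+1}\le10\Lambda\delta^pr.$$
Their total length is thus at most $10r$, and their number is at most $10r/\delta$. The last step has length at most $r$, and every descent starts in $[-R,R]^d$. This proves (b).

A descent in S3 starts with $V>\ell-\gamma$. If completed, it ends with $V\le\ell-3\gamma+\tau\le\ell-2\gamma$. A completed descent in Step 3 changes $V>\beta-\delta^p$ into $V\le\beta-\delta^p$. Finally, a cell is sealed only when $\ell-V\ge\gamma\ge5\tau$, and neither $V$ nor $\tau$ increases afterwards. ∎

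**Lemma 2** *Suppose that Assumptions G hold. There are $R_*\in(0,1]$ and $L\ge1$ such that, for every centre $a\in X$ with $h(a)\le R_*$, the matrix $A(a)$ has rank $m$ and the following hold.*

*(a) There is a map $\varphi(u,w)$, defined for $\|u\|,\|w\|\le R_*$, with $N^T(\varphi-a)=u$ and $c(\varphi)=w$. The maps $\varphi$, $f\circ\varphi$ and the derivatives of $f\circ\varphi$ up to order $p$ are $L$-Lipschitz.*

*(b) If $\|x-a\|\le R_*$ and $h(x)\le R_*$, then $x=\varphi(N^T(x-a),c(x))$.*

*(c) If $\|u\|\le R_*$ and $\delta\le R_*$, the evaluation at $u$ passes (T1) and returns $x=\varphi(u,c(x))$. The vector $g$ is the gradient of $f(\varphi(\cdot,c(x)))$ at $u$. If $p=2$, then $H$ is its Hessian.*

*Proof* By compactness and (G4), the least singular value of $A$ is bounded away from zero on the points of $X$ where $h$ is small enough. At such a centre, the Jacobian of $\Theta(x)=(N^T(x-a),c(x))$ has a uniformly bounded inverse.

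By (G2) and the inverse function theorem, $\Theta$ is injective on a ball about $a$, and the image contains a ball about $(0,c(a))$. The inverse has bounded Lipschitz derivatives up to order $p$. The radii and bounds are independent of $a$. This gives (a) and (b) for small $R_*$.

After reducing $R_*$, the local convergence theorem for Newton's method shows that the Newton iterates stay in the first ball. Their residuals satisfy $h_{i+1}\le Kh_i^2$, with a uniform $K\ge1$ and $Kh_0\le\frac12$. This gives (T1) and $x=\varphi(u,c(x))$.

Differentiating the equations for $\varphi$ gives $\partial_u\varphi=Z$, so the gradient is $Z^T\nabla f=g$. For $p=2$, a second differentiation gives $N^T\partial_u^2\varphi=0$ and $\nabla c_i^T\partial_u^2\varphi=-Z^T\nabla^2c_iZ$. Together with (3), these identify the Hessian as $Z^T\nabla^2_{xx}\mathcal LZ$. ∎

Next we show that $\Lambda$ is doubled only finitely often.

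**Lemma 3** *Suppose that Assumptions G hold. No test fails in a run with*
$$\Lambda\ge\Lambda_*:=\max\{3L+M_H,\ (\sqrt d+2)/R_*\}.$$

*Proof* Up to and including a first failure, Lemma 1 keeps all coordinates in the ball of radius $R_*$. Thus Lemma 2 applies, and it gives (T1) and (T2).

Put $F(u)=f(\varphi(u,0))$ in the current chart. Taylor's theorem and $h(x)\le\delta^{p+1}$ give, for every evaluation,
$$|F(u+s)-q(s)|\le\Lambda\|s\|^{p+1}+\tau\qquad(\|u+s\|\le R_*).\tag{6}$$
In particular, $|F(u)-f(x)|\le\tau$. Similarly, $F(\hat u)\le V$ in Steps 3 and 4. If the record was found in another chart, this uses Lemma 2(b).

In S2, inequality (6) shows that $F\ge\ell$ on $P$. The boundary of $B$ is covered by sealed cells, so
$$F\ge\beta\quad\text{on }\partial B.\tag{7}$$

*Test (T3).* For a long step, $\frac13\sigma\|s\|^3\ge4\Lambda\|s\|^{p+1}$ and $\tau\le\Lambda\|s\|^{p+1}$. Since $m(s)\le m(0)$, the new point $x^+$ satisfies
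$$f(x^+)\le q(s)+\Lambda\|s\|^{p+1}+2\tau\le f(x)-\Lambda\|s\|^{p+1}.$$
The first value of a descent in S3 is at most $q(y-u)+\gamma+2\tau\le\ell+4\gamma$. This is $7\gamma$ above the target. In Step 3 the first value is at most $V+\tau\le\beta-4\tau$. This is less than $\delta^p=10\Lambda\delta^pr$ above the target.

*Test (T4).* A short step is an interior minimiser in (4). Hence
$$\|\nabla q(s)\|=\sigma\|s\|^2\le12\Lambda\delta^p,\qquad H\succeq-2\sigma\|s\|I.$$
Lemma 2 gives
$$\|g^+-\nabla q(s)\|\le(L+M_H)\delta^p+2L\delta^{p+1}\le\Lambda\delta^p.$$
For $p=2$ it also gives $\|H^+-H\|\le L(\delta+2\delta^3)\le\Lambda\delta$. Both parts of (T4) follow.

*Test (T5).* A solution of (4) has $g^Ts\le0$, since otherwise $-s$ would be better. The function $\theta\mapsto(m(\theta s)-m(0))/\theta$ extends to a convex quadratic that is nonpositive at $0$ and $1$. So $m(\theta s)\le m(0)$ for $\theta\in[0,1]$, and (6) yields
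$$F(u+\theta s)\le f(x)+\tau+\Lambda\|\theta s\|^{p+1}-\tfrac13\sigma\|\theta s\|^3\le f(x)+2\tau.$$
Along the polygonal path of a descent, $F$ therefore exceeds the first computed value by at most $2\tau$.

In Step 3 this gives $F\le V+3\tau<\beta$ on the path. By (7), the path cannot meet $\partial B$.

In Step 4, let $\beta_0$ be the value of $\beta$ at the start of the step. Then $\beta_0-V\ge\delta^p$ throughout the step. A descent is called only if $\ell<V+\gamma$, so on its path
$$F\le\ell+4\gamma+2\tau<V+6\gamma<V+\delta^p\le\beta_0.$$
Again the path stays in $B$. Finally, (7) and $F(\hat u)\le V$ give $\beta-V\le L\operatorname{diam}B$. ∎

Every run thus has $\Lambda\le2\Lambda_*$, and there is a final run in which no test fails. Its value of $\Lambda$ may be smaller than $\Lambda_*$. For this reason the remaining proofs rely on the tests and do not use (6).

### 3.2 Feasibility

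We count the work done before the threshold falls below a given value.

**Lemma 4** *Suppose that Assumptions G hold. In any run, and for any $\bar\delta\in(0,R/100]$, the number of iterates produced while $\delta\ge\bar\delta$ is at most*
$$C\big(\bar\delta^{-(p+1)}+\bar\delta^{-p\kappa}\big).$$

*Proof* Put $J=\log(1/\bar\delta)$. In this part of the run, $\delta$ takes at most $CJ$ values.

*Walls.* The centres lie in $X$ and are more than $R/2$ apart, so there are at most $C$ charts. A sweep in Step 4 begins only if $\delta^p\le\beta-V\le\Lambda\operatorname{diam}B$. The diameter of $B$ halves every $d$ bisections. Hence at most $CJ$ walls are swept, and for $d\ge2$
$$\sum_W(\operatorname{diam}W)^{d-1}\le C.\tag{8}$$

*Descents.* A completed descent in S3 makes at most $11r/\delta=11\gamma/\tau$ evaluations and lowers $V$ by more than $\gamma$. The value $V$ is nonincreasing, and it is bounded by (G1). These descents therefore use at most $C\bar\delta^{-(p+1)}$ evaluations in total.

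Any other descent halves $\delta$, ends an execution of Step 3, or ends the run. There are at most $CJ$ of these, each with at most $C/\bar\delta$ evaluations.

*Evaluations in S2.* At most $CJ$ passes through S2 do not end by sealing a cell. For $d=1$ there is one cell per wall, so assume $d\ge2$.

Fix a wall of diameter $D$ and a value of $\delta$. Then $t_0$ is fixed too. By minimality, the generation $i$ chosen in S1 satisfies
$$2^{(d-1)i}\le1+(2D)^{d-1}(\delta^pr)^{-\kappa}.\tag{9}$$

Consider the sealing passes that start with $2^{-j-1}<t-t_0\le2^{-j}$. By (5) and (9), their largest generation $i_j$ satisfies
$$2^{(d-1)i_j}\le1+CD^{d-1}\delta^{-p\kappa}2^{j\kappa/d}.$$
Each such pass moves $t$ forward to a multiple of $2^{-(d-1)i_j}$. Since $\kappa/d\le\frac12$, their number is at most
$$2+2^{-j}2^{(d-1)i_j}\le3+CD^{d-1}\delta^{-p\kappa}2^{-j/2}.$$

For passes that start with $t-t_0\le\delta^d$, use $r\ge\delta$ in (9). The same argument bounds their number by $2+\delta^d(1+C\delta^{-(d-1)})\le C$. At most $CJ$ values of $j$ are needed to cover the other passes.

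For this wall and this $\delta$, at most $C(J+D^{d-1}\delta^{-p\kappa})$ cells are therefore sealed. Summing over the walls by (8), and then over the geometric sequence of values of $\delta$, gives $C(J^3+\bar\delta^{-p\kappa})$.

Both $J^3$ and $J/\bar\delta$ are at most $C\bar\delta^{-(p+1)}$, which completes the proof. ∎

**Theorem 1** *Suppose that Assumptions G hold. Then $\delta\to0$ in the final run, and $h(x_k)\to0$.*

*Proof* The final run produces infinitely many iterates, so $\delta\to0$ by Lemma 4. Each iterate satisfies $h\le\delta^{p+1}$ when it is produced. ∎

### 3.3 Optimality

**Lemma 5** *Suppose that Assumptions G hold. Then $\{x_k\}$ converges.*

*Proof* Consider the final run. It opens finitely many charts, so all late evaluations use one chart. By (T2) and Theorem 1, it suffices to show that their coordinates converge.

Suppose that Step 4 is completed infinitely often. The boxes $B$ are then nested and their diameters tend to zero, so (T5) gives convergence.

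Suppose instead that Step 4 is completed finitely often. Step 2 is repeated finitely often, and every descent is finite. Each execution of Step 3 is also finite: a completed descent ends it, and an interrupted descent halves $\delta$ while leaving the positive number $\beta-V$ unchanged. Hence one call of Sweep never returns.

In this call, $t$ is nondecreasing and less than $1$, so it converges. The threshold is halved infinitely often, and each halving sets $t_0=t$. Thus $t-t_0\to0$, and so $r\to0$ and $\operatorname{diam}P\to0$.

For $d=1$, the cell $P$ is a fixed point. For $d\ge2$, fix a generation $i$. By monotonicity, $t$ eventually stays in the interval of one cell $P_i$ of that generation. All sufficiently late cells $P$ are contained in $P_i$. The cells $P_i$ are nested and shrink to a point $u_*$, so the cells $P$ converge to $u_*$.

In both cases every evaluation lies within $11r$ of the current cell, by Lemma 1. The coordinates therefore converge. ∎

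We can now state the main theorem.

**Theorem 2** *Suppose that Assumptions G hold.*

*(a) The whole sequence $\{x_k\}$ converges to a first-order critical point $x_*$ of (1). If $p=2$, then $x_*$ is second-order critical.*

*(b) For every $\epsilon\in(0,1)$, one of the first*
$$C\big(\epsilon^{-(p+1)/p}+\epsilon^{-(d-1)/(p+1)}\big)$$
*iterates is $\epsilon$-critical, and second-order $\epsilon$-critical if $p=2$. Up to that iterate, each evaluation uses $O(1+\log\log(3/\epsilon))$ Newton steps. Step 1 is executed at most $2+\log_2\Lambda_*$ times, with tolerances independent of $\epsilon$.*

*Proof* Let $x$ be the end of a short step that passes (T4). By (3), $\|\nabla_x\mathcal L(x,\lambda)\|=\|g\|$. Every $v$ with $A(x)v=0$ satisfies $v=ZN^Tv$ and $\|N^Tv\|\le\|v\|$. Hence
$$h(x)\le\delta^{p+1},\qquad\|\nabla_x\mathcal L(x,\lambda)\|\le13\Lambda\delta^p,\tag{10}$$
and, for $p=2$,
$$v^T\nabla^2_{xx}\mathcal L(x,\lambda)v\ge-25\Lambda\delta\|v\|^2\quad\text{whenever }A(x)v=0.\tag{11}$$

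By Lemma 5 and Theorem 1, the iterates converge to a feasible $x_*\in X$. Infinitely many of them satisfy (10), and (11) if $p=2$, with $\delta\to0$. Since $A(x_*)$ has full rank, the corresponding multipliers and null spaces converge. Passing to the limit proves (a).

For (b), let $\bar\delta$ be the largest number of the form $2^{-i}R/100$, $i\ge0$, with $(25\Lambda\bar\delta)^p\le\epsilon$. Then $\bar\delta\ge\epsilon^{1/p}/(100\Lambda)$. Each run either ends while $\delta\ge\bar\delta$, or takes a short step with $\delta=\bar\delta$ that passes (T4). In the second case, (10) and (11) give the required point.

Lemma 4 bounds the number of iterates in each run up to that moment, and Lemma 3 bounds the number of runs. The bound on Newton steps follows from (T1). ∎

## 4 Lower bound

We now show that the term $\epsilon^{-\kappa}$ cannot be removed.

Let $\mathcal P(M)$ be the class of problems (1), with starting point $0$, in which
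$$c(x)=(x_{d+1},\dots,x_n),\qquad f(x)=\phi(x_1,\dots,x_d).$$
Here $\phi\in C^{p+1}(\mathbb R^d)$ equals $\|u\|^4$ for $\|u\|\ge5$, and its derivatives of orders $0,\dots,p+1$ are bounded by $M$ for $\|u\|\le5$. We identify a point with its first $d$ coordinates. Condition (2) implies $\|\nabla\phi(u)\|\le\epsilon$.

In each step, a *deterministic method* queries one point, receives the derivatives of $\phi$ of orders $0,\dots,p+1$ there, and names an iterate. Its choices depend only on the answers received so far. The queries need not be iterates, so the method may discard any trial point.

An integer-valued function $T$ is a *complexity bound* on $\mathcal P(M)$ if, for every problem in the class and every $\epsilon\in(0,1)$, one of the first $T(\epsilon)$ iterates is $\epsilon$-critical.

The proof repeatedly replaces a minimiser by a long, thin flat region that avoids all queries made so far. For a unit vector $v$, define the sector
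$$S(a,v,b,\alpha)=\{a+t\omega:\ 0\le t\le b,\ \|\omega\|=1,\ \|\omega-v\|\le\alpha\}.$$
Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals $1$ exactly on $(-\infty,1]$ and vanishes on $[2,\infty)$. For $1<b\le2$, $0<\alpha\le\frac12$ and $0<\eta\le1$, put
$$G(a+t\omega)=t^4\left[1-\psi\!\left(\frac{\|\omega-v\|^2}{\alpha^2}\right)\psi\!\left(1+\frac{t-b}{\eta}\right)\right].\tag{12}$$

**Lemma 6** *The function $G$ is $C^3$ and has the following properties.*

*(a) Its set of critical points is $K=S(a,v,b,\alpha)$, and $G=0$ on $K$.*

*(b) The function $G-\|\cdot-a\|^4$ is supported in $S(a,v,b+\eta,2\alpha)$. Its $C^{p+1}$ norm is at most $C(d,\eta)\alpha^{-(p+1)}$.*

*(c) Let $a'=a+lv$ with $0<l<b$. There is $c_0>0$ such that, for all $u$ and all $\vartheta\ge0$,*
$$\|\nabla G(u)+\vartheta(u-a')\|\ge\vartheta\min\{\|u-a'\|,c_0\}.$$

*Proof* The derivatives of order $i\le3$ of the angular factor are bounded by $C(d)(\alpha t)^{-i}$. Because of the factor $t^4$, the derivatives of $G$ up to order three tend to zero at $a$. This gives the smoothness and (b).

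We have $G\ge0$, and $G=0$ on $K$, so $\nabla G=0$ on $K$. Outside $K$, the bracket in (12) is positive and nondecreasing in $t$, so $\partial_tG>0$. This proves (a), and also (c) for $u\in K$.

Let $u=a+t\omega\notin K$, and let $\theta$ be the angle between $\omega$ and $v$. The components of $\nabla G(u)$ in the directions of increasing $t$ and increasing $\theta$ are nonnegative. The corresponding components of $u-a'$ are $t-l\cos\theta$ and $l\sin\theta$.

If $t>b$, the first is at least $b-l$. If $\theta\ge2\pi/3$, the first is at least $l/2$. Otherwise $\alpha<\theta<2\pi/3$, and the second is at least $l\sin\alpha$. Take $c_0$ to be the least of these three numbers. ∎

**Theorem 3** *Let $d\ge2$ and $p\in\{1,2\}$. There is $M_0=M_0(d)$ such that the following holds for $M\ge M_0$. If a deterministic method has complexity bound $T$ on $\mathcal P(M)$, and its iterates converge on every problem of $\mathcal P(M)$, then*
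$$\liminf_{\epsilon\to0}\ \epsilon^{(d-1)/(p+1)}\,T(\epsilon)>0.$$

*Proof* Suppose that $\liminf\epsilon^\kappa T(\epsilon)=0$. We construct a problem on which the iterates do not converge.

We build $C^3$ functions $F_j$, smooth maps $\Psi_j:\mathbb R^d\to\mathbb R^d$, and integers $T_0<T_1<\cdots$. Let $Q_j$ be the set of queries and iterates in the first $T_j$ steps of the method on $F_j\circ\Psi_j$. We maintain three properties.

1. The critical set of $F_j$ is a sector $K_j=S(a_j,v_j,b_j,\alpha_j)$ with $b_j>1$, and $F_j(u)=\|u\|^4$ for $\|u\|\ge4$.
2. On an open set $U_j$ with $K_j\subset U_j\subset\{\|u\|<4\}$, the function $F_j$ is a constant plus a positive multiple of a function (12) with sector $K_j$.
3. $\Psi_j(Q_j)\cap K_j=\varnothing$.

Start with $T_0=0$, $\Psi_0=\mathrm{id}$ and $U_0=\{\|u\|<4\}$. Let $F_0$ be (12) with $a=0$, any $v$, $b=2$, $\alpha=\frac12$ and $\eta=1$. Given stage $j$, we proceed as follows.

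*Placing a minimiser at the far end of $K_j$.* Choose $1<b_{j+1}<l<b_j$, and set
$$\eta=(l-b_{j+1})/2,\qquad a_{j+1}=a_j+lv_j.$$
The segment of length $b_{j+1}+\eta<l$ from $a_{j+1}$ in direction $-v_j$ lies in the interior of $K_j$. So for some $\bar\alpha\in(0,\frac12]$,
$$S(a_{j+1},-v_j,b_{j+1}+\eta,3\bar\alpha)\subset\operatorname{int}K_j.\tag{13}$$
Let $\zeta$ be a smooth function that equals $1$ near $K_j$ and has compact support in $U_j\setminus\Psi_j(Q_j)$. Define
$$F^\mu(u)=F_j(u)+\mu\,\zeta(u)\|u-a_{j+1}\|^4.$$
On an open neighbourhood of $K_j$ where $\zeta=1$, Lemma 6(c) gives
$$\|\nabla F^\mu(u)\|\ge4\mu\|u-a_{j+1}\|^2\min\{\|u-a_{j+1}\|,c_0\}.$$
Outside that neighbourhood, $\|\nabla F_j\|$ is bounded away from zero. Hence there is $c_j>0$ such that, for all small $\mu>0$, the only critical point of $F^\mu$ is $a_{j+1}$, and
$$\|\nabla F^\mu(u)\|\ge c_j\mu\qquad\text{if }\|u-a_{j+1}\|\ge\tfrac1{10}.\tag{14}$$
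For a small $\epsilon_j$ to be fixed below, set $\mu=4\epsilon_j/c_j$ and $T_{j+1}=\max\{T(\epsilon_j),T_j+1\}$.

*Running the method.* Run the method for $T_{j+1}$ steps on $F^\mu\circ\Psi$, initially with $\Psi=\Psi_j$. The first $T_j$ steps are unchanged, by the choice of $\zeta$.

Whenever a new query or iterate $u$ has $\Psi(u)=a_{j+1}$, modify $\Psi$ before continuing. Add to it a small smooth map that is nonzero at $u$ and is supported in a small ball about $u$ containing no earlier query or iterate. Such a ball exists because no earlier point is mapped to $a_{j+1}$. All earlier answers are preserved.

Call the resulting map $\Psi_{j+1}$. We can arrange that
$$\|\Psi_{j+1}-\Psi_j\|_{C^3}\le2^{-j}/100,\qquad a_{j+1}\notin\Psi_{j+1}(Q_{j+1}),$$
where $Q_{j+1}$ is the set of queries and iterates just produced. We can also keep all modifications inside $\{\|u\|<5\}$.

*Opening a sector that avoids these points.* Seen from $a_{j+1}$, the points of $\Psi_{j+1}(Q_{j+1})$ determine at most $2T_{j+1}$ directions. Put
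$$\alpha_{j+1}=c(d)\,\bar\alpha\,T_{j+1}^{-1/(d-1)},$$
with $c(d)\in(0,1]$ small enough. The spherical cap $\|\omega+v_j\|\le\bar\alpha$ then contains more than $2T_{j+1}$ unit vectors at mutual distances greater than $4\alpha_{j+1}$. One of them, $v_{j+1}$, is at distance greater than $2\alpha_{j+1}$ from all those directions.

The sector $S(a_{j+1},v_{j+1},b_{j+1}+\eta,2\alpha_{j+1})$ therefore misses $\Psi_{j+1}(Q_{j+1})$. By (13), it lies in $\operatorname{int}K_j$. Let $G$ be (12) with parameters $a_{j+1},v_{j+1},b_{j+1},\alpha_{j+1},\eta$, and set
$$F_{j+1}=F^\mu+\mu\big(G-\|\cdot-a_{j+1}\|^4\big),\qquad U_{j+1}=\operatorname{int}K_j.$$
On $U_{j+1}$, the function $F_{j+1}$ is a constant plus $\mu G$. Outside the sector just described it equals $F^\mu$. Thus no answer changes, and properties 1–3 hold at stage $j+1$.

By Lemma 6(b),
$$\|F_{j+1}-F_j\|_{C^{p+1}}\le C_j\,\epsilon_jT_{j+1}^{(p+1)/(d-1)}=C_j\big(\epsilon_j^\kappa T_{j+1}\big)^{1/\kappa},$$
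where $C_j$ does not depend on $\epsilon_j$ or on the new queries. By our supposition, we can choose $\epsilon_j\le2^{-j}$ so that (14) holds and this bound is at most $2^{-j}$. This completes the stage.

*The limit problem.* The increments are summable. Hence $F_j\to F$ and $\Psi_j\to\Psi$, with
$$\|F-F_0\|_{C^{p+1}}\le2,\qquad\|\Psi-\mathrm{id}\|_{C^3}\le\tfrac1{50}.$$
So $\phi=F\circ\Psi$ belongs to $\mathcal P(M_0)$ for some $M_0$ depending only on $d$. The same holds for the intermediate functions on which the method was run.

At points of $Q_{j+1}$, later stages change no derivative of order at most $p+1$. The method therefore produces on $\phi$ exactly the queries and iterates constructed above. In particular, $\nabla\phi\ne0$ at every iterate.

For each $j$, one of the first $T(\epsilon_j)$ iterates, say $u_{k_j}$, has $\|\nabla\phi(u_{k_j})\|\le\epsilon_j$. Since $\epsilon_j\to0$ and no iterate is critical, $k_j\to\infty$. With the function $F^\mu$ of stage $j$, the chain rule gives
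$$\|\nabla F^\mu(\Psi(u_{k_j}))\|\le2\epsilon_j<c_j\mu.$$
By (14), $\|u_{k_j}-a_{j+1}\|<\frac1{10}+\frac1{50}<\frac15$. Consecutive points $a_j$ are more than $1$ apart, so $\|u_{k_{j+1}}-u_{k_j}\|>\frac35$ for every $j$. The iterates do not converge, which is a contradiction. ∎

**Corollary 1** *Let $d\ge1$ and $p\in\{1,2\}$, and let $M$ be sufficiently large. A deterministic method with convergent iterates and complexity bound $O(\epsilon^{-(p+1)/p})$ on $\mathcal P(M)$ exists if and only if $d\le5$. For $d\ge6$, the optimal complexity of deterministic methods with convergent iterates on $\mathcal P(M)$ is $\Theta(\epsilon^{-(d-1)/(p+1)})$.*

*Proof* Apply Algorithm 1 with fixed tie-breaking rules, with $H=0$ if $p=1$, and with Step 1 returning the origin. Every centre $a$ is a record, so $f(a)\le V\le M+1$. The centres are thus bounded uniformly over the class. All iterates have the form $a+Nu$ with $\|u\|\le\sqrt d+2$.

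Assumptions G therefore hold with constants that are uniform over $\mathcal P(M)$, and Theorem 2 gives a complexity bound. Theorem 3 gives the lower bound. For both values of $p$, the inequality $(d-1)/(p+1)\le(p+1)/p$ holds exactly when $d\le5$. ∎

## 5 Conclusion

Under Assumptions G, the subsequential conclusion of [14] can be replaced, for a modified algorithm, by convergence of the whole sequence. The limit is second-order critical when exact Lipschitz Hessians are used.

With at most five degrees of freedom, the usual order of complexity is retained. With six or more, every deterministic method that retains this order on $\mathcal P(M)$, for large $M$, has a non-convergent run. Algorithm 1 then attains the best order compatible with convergence.

We have not determined the optimal exponent for every $d\le5$, and the lower bound does not cover randomised methods.
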